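# On the Existence of the Right Grid for Piecewise Constant Approximation of the Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick and Keeling observed that the total variation of the piecewise constant samples of an image can have the wrong limit on Cartesian grids, but has the correct one on a grid that follows the level curves. We ask whether such a grid exists. Here a grid is the image of the uniform N × N grid of the unit square under a fixed bi-Lipschitz map. We show that every Lipschitz image whose gradient is continuous, or of bounded variation, has such a grid. The map and its inverse can be taken with Lipschitz constant 5/2, whatever the critical points of the image. Jumps along the curves of a C¹ block decomposition can also be admitted, with a constant depending on the decomposition. The bounded variation hypothesis is sharp among L¹ moduli of continuity. For any weaker modulus, there is a Lipschitz image whose gradient has that modulus and whose total variation is overestimated, in the limit, by every grid.

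## 1 Introduction and Motivation

Piecewise constant functions are a convenient basis for total variation based reconstruction, but their total variation depends on the directions of the cell edges. Fitzpatrick and Keeling [9, Section 3.1] compute this dependence for a C¹ image sampled on a curvilinear grid. They note that the error disappears "for the right grid," and then turn to Cartesian grids and a modified total variation. In this paper we determine how regular an image must be in order to guarantee that a right grid exists.

### 1.1 The Basic Problem

Let $F=(0,1)^2$, and let $TV$ be the usual total variation on $F$, so that $TV(f)=\int_F|\nabla f|$ for Lipschitz $f$. A *grid map* is a bi-Lipschitz homeomorphism $\Psi:\bar F\to\bar F$. Its inverse $\Xi=(\xi,\eta)$ gives the grid coordinates. Its *distortion* is the larger of the Lipschitz constants of $\Psi$ and $\Xi$. Bounded distortion keeps the cells from degenerating under refinement.

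Divide $F$ into squares $Q_{ij}$ of side $h=1/N$ with centers $\zeta_{ij}$. Following [9], we sample an image $f$ by setting

$$f_N=f(\Psi(\zeta_{ij}))\qquad\text{on the cell }\Psi(Q_{ij}).$$

We call $\Psi$ *right for $f$* if $TV(f_N)\to TV(f)$ as $N\to\infty$. The map may depend on $f$, but not on $N$.

The grid suggested in [9] is prescribed by $\nabla\xi=\nabla f/|\nabla f|$ and $\nabla\eta=\nabla^\perp f/|\nabla f|$. These equations make $D\Xi$ a rotation at every point, so $\Xi$ must be a rigid motion. They therefore apply only when the level curves are parallel straight lines. Near a regular point of a smooth image, one can instead use $f$ itself as a coordinate. The difficulty is to cover the whole domain, with its extrema, saddles and degenerate critical sets, by one grid of bounded distortion.

### 1.2 Summary of Results

Smooth grid maps are not sufficient: none is right for a C² image with a strict interior maximum (Section 2.2). For bi-Lipschitz maps we obtain the following.

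1. If $f$ is Lipschitz and $\nabla f$ is continuous or of bounded variation, then $f$ has a right grid of distortion at most $5/2$ (Theorem 3.1).
2. A right grid also exists if $f$ has this regularity on each block of a C¹ block decomposition and jumps between the blocks (Theorem 3.2).
3. The condition $\nabla f\in BV$ is equivalent to $\|\nabla f(\cdot+k)-\nabla f\|_{L^1}=O(|k|)$. If this bound is relaxed by a factor tending to infinity, however slowly, then some Lipschitz image satisfying it has no right grid, of any distortion (Theorem 4.1).

In the last case the error can still be made arbitrarily small with distortion $5/2$ (Corollary 3.1), but it cannot be made zero.

### 1.3 Related Problems of Approximation

The anisotropy of piecewise constants on regular grids was also found in [4]. The limiting functional has been identified for periodic triangulations in [6], and for samples on random Voronoi cells in [11]. The closest positive result known to us is that of Bělík and Luskin [1], who approximate BV functions, together with their total variation, by piecewise constants on suitably constructed triangulations. There the meshes need not be logically Cartesian, and the cell values may be chosen freely. Level curves of planar Lipschitz functions with BV gradient are studied in [2], for the different purpose of estimating flows. We know of no earlier existence or nonexistence theorem for right grids.

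Several of our tools are borrowed. The existence proof uses the Baire category method for differential inclusions [5], [7], in the form based on points of continuity [12]. The continuity notion of Section 2.3 is a version of the fine continuity in [13], and Lemma 2.1 rests on the boxing inequality [10]. The nonexistence proof examines a place where a bi-Lipschitz map nearly attains its maximal stretch. This idea comes from the work of Burago and Kleiner [3] and McMullen [14] on prescribed Jacobians. Standard facts about Lipschitz and BV functions may be found in [8].

## 2 Sampling on Curvilinear Grids

### 2.1 A Necessary Condition

Write $\tilde f=f\circ\Psi$. We say that $\Psi$ *conforms* to $f$ if $\partial_1\tilde f\,\partial_2\tilde f=0$ almost everywhere. Equivalently, $\nabla f$ is almost everywhere a multiple of $\nabla\xi$ or of $\nabla\eta$. Which of the two occurs may vary from point to point. The following result extends the computation of [9] to nonsmooth grids.

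**Proposition 2.1** Let $f$ be Lipschitz and let $\Psi$ be a grid map. Then

$$\liminf_{N\to\infty}TV(f_N)\ \ge\ \int_F\Big(|\partial_1\tilde f|\,|\partial_2\Psi|+|\partial_2\tilde f|\,|\partial_1\Psi|\Big)\ \ge\ TV(f). \tag{2.1}$$

The second inequality is an equality exactly when $\Psi$ conforms to $f$. Also, $\limsup TV(f_N)\le C\,TV(f)$, where $C$ depends only on the distortion.

*Proof.* The quantity $TV(f_N)$ is the sum, over interior edges, of the absolute jump times the length of the curved edge. On a square $Q_{ij}$ with right edge $I$, put

$$\alpha_N=\frac{|\tilde f(\zeta_{i+1,j})-\tilde f(\zeta_{ij})|}{h}\cdot\frac{\operatorname{length}\Psi(I)}{h}, \tag{2.2}$$

with $\alpha_N=0$ in the last column. Define $\beta_N$ in the same way from the top edges. These functions are uniformly bounded, and $TV(f_N)=\int_F(\alpha_N+\beta_N)$.

At a point where $\tilde f$ and $\Psi$ are differentiable, the first factor in Eq. (2.2) tends to $|\partial_1\tilde f|$. The second factor has lower limit at least $|\partial_2\Psi|$, since an arc is no shorter than its chord. Fatou's lemma gives the first inequality. The second factor is also bounded by the distortion, so dominated convergence and a change of variables give the last assertion.

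Finally,

$$|\partial_1\tilde f\,\partial_2\Psi-\partial_2\tilde f\,\partial_1\Psi|=|(\nabla f)\circ\Psi|\,|\det D\Psi|,$$

so the second inequality is the triangle inequality. Because $\partial_1\Psi$ and $\partial_2\Psi$ are linearly independent, equality requires precisely that one coefficient vanish almost everywhere. ∎

Thus a right grid must conform. For the converse we will also have to control the lengths of the grid lines, which form a null set.

### 2.2 A Simple Example

Let $f\in C^2(\bar F)$ have a strict interior local maximum. By Sard's theorem, $f$ has a closed level curve on which $\nabla f\neq0$. If a C¹ diffeomorphism $\Psi$ conformed to $f$, then $\Xi$ would carry this curve to a closed C¹ curve whose tangent is everywhere parallel to an axis. By continuity the tangent would be constant, which is impossible. So even a paraboloid requires a nonsmooth grid.

### 2.3 Fine Continuity

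We call a set $E$ *thin at $z$* if the following holds for every $\kappa>0$ and all sufficiently small $r$. Up to a Lebesgue null set, $E\cap B(z,r)$ is covered by countably many disks whose radii have sum at most $\kappa r$. Thinness is preserved by bi-Lipschitz maps.

A field $V$ is *finely continuous at $z$* if $\{|V-V(z)|>\varepsilon\}$ is thin at $z$ for every $\varepsilon>0$. Our assumption on the image will be the following.

**(A)** $\nabla f$ is finely continuous at almost every point.

**Lemma 2.1** Condition **(A)** holds if $\nabla f$ is continuous almost everywhere, or locally of bounded variation.

*Proof.* The first case is immediate. In the second, put $V=\nabla f$. Almost every $z$ is a Lebesgue point of $V$ with $|DV|(B(z,r))=O(r^2)$. Multiply $|V-V(z)|$ by a cutoff that equals $1$ on $B(z,r)$, vanishes outside $B(z,2r)$, and has gradient at most $2/r$. The product $\psi$ has total variation $o(r)$. By the coarea formula, there is a $t\in(0,\varepsilon)$ for which $E=\{\psi>t\}$ has perimeter $o(r)$. This set contains $\{|V-V(z)|>\varepsilon\}\cap B(z,r)$.

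Each density point of $E$ is the center of a disk of which $E$ fills exactly half. By the relative isoperimetric inequality, the radius of this disk is at most a constant times the perimeter of $E$ inside it. Vitali's $5r$-covering lemma now gives a cover whose radii have sum $o(r)$. ∎

## 3 Existence of Right Grids

We will slide points along the diagonal directions until the level curves become staircases. The amount of sliding solves a scalar problem, which we treat first.

### 3.1 A Scalar Problem

Fix $b=(1,-1)$ and $\delta=1/100$.

**Lemma 3.1** Let $\Omega\subset F$ be open, let $A\subset\Omega$ and $\theta:A\to(0,1)$ be measurable, and put $\tau=(\theta,1-\theta)$. Assume that for almost every $z\in A$ and every $\varepsilon>0$, the set

$$E(z,\varepsilon)=(\Omega\setminus A)\cup\{z'\in A:|\theta(z')-\theta(z)|>\varepsilon\}$$

is thin at $z$. Then there is a Lipschitz function $u$ on $\mathbb R^2$, vanishing outside $\Omega$, such that almost everywhere

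- (a) $\nabla u=0$ outside $A$;
- (b) $|b\cdot\nabla u|\le\delta$;
- (c) $\sigma_u:=\theta+\tau\cdot\nabla u$ equals $0$ or $1$ on $A$.

*Proof.* Let $X$ be the set of Lipschitz functions vanishing outside $\Omega$ that satisfy (a), (b), and $0\le\sigma_u\le1$ on $A$. This set is convex and contains $0$. Since $|\det(\tau,b)|=1$, the gradients of its members are uniformly bounded. Uniform convergence in $X$ therefore implies weak $L^2$ convergence of gradients, which preserves the convex constraints.

It follows that $X$ is compact in the uniform norm, and that the concave functional

$$D(u)=\int_A\sigma_u(1-\sigma_u)$$

is upper semicontinuous on $X$. By Baire's theorem, $D$ has a point of continuity $u$. We show that $D(u)=0$, which is (c).

Suppose instead that $G=\{z\in A:\gamma\le\sigma_u\le1-\gamma\}$ has positive measure for some $\gamma\in(0,1/2)$. Fix $0<t<\gamma/4$, and set

$$w=(1-t)u,\qquad \delta'=t\delta,\qquad m=\gamma/1000,\qquad \kappa=\delta'/16.$$

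Then $w\in X$, $|\sigma_w-\sigma_u|\le t$, $|b\cdot\nabla w|\le\delta-\delta'$, and $D(w)\le D(u)+t$. We will lower $D(w)$ by local replacements.

*Choice of a neighborhood.* Almost every $z_0\in G$ is a density point of $G$ at which $w$ is differentiable, the preceding pointwise inequalities hold, and the thinness assumption holds. Fix such a point, and let $\theta_0,\tau_0$ be the values of $\theta,\tau$ there. Introduce the area preserving coordinates $z=z_0+s\tau_0+qb$, and put

$$R=\{|s|,|q|\le r\},\qquad R'=\{|s|,|q|\le r/4\}.$$

For small $r$ we have $R\subset\Omega$, and on $R$,

$$w=w(z_0)+p_1s+p_2q+o(r),\qquad \theta_0+p_1\in[\tfrac34\gamma,\,1-\tfrac34\gamma],\qquad |p_2|\le\delta-\delta'.$$

Choose $\varepsilon>0$ with $2\varepsilon\le\min\{m,\theta_0,1-\theta_0\}$, and write $E=E(z_0,\varepsilon)$. Project the disks covering $E\cap R$ onto the $s$ and $q$ axes. For small $r$, this gives sets $N_1,N_2\subset[-r,r]$, each of measure at most $\kappa r$, such that almost every point of $E\cap R$ has $s\in N_1$ and $q\in N_2$.

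*Construction of a competitor.* The numbers $p_1\pm\delta'$ lie between $m-\theta_0$ and $1-m-\theta_0$. Hence there is a piecewise linear function $V$, with only these last two slopes, such that

$$|V(s)-p_1s+\delta'|s||\le\kappa r\qquad\text{for }|s|\le r.$$

Put $Y(q)=p_2q-\delta'|q|$. We switch off the two derivatives on $N_1$ and $N_2$, and define

$$v(s,q)=w(z_0)+\tfrac34\delta'r+V(0)+\int_0^sV'\,(1-\chi_{N_1})+\int_0^qY'\,(1-\chi_{N_2}).$$

Since $|V'|,|Y'|\le1$, for small $r$ we have

$$\Big|v-w-\delta'\big(\tfrac34r-|s|-|q|\big)\Big|\le3\kappa r+o(r)<\tfrac14\delta'r\qquad\text{on }R.$$

Thus $v<w$ on $\partial R$ and $v>w$ on $R'$.

We check that $v$ satisfies the constraints almost everywhere in $R$. Condition (b) holds because $b\cdot\nabla v=v_q$ and $|Y'|\le\delta$. On $E$ we have $\nabla v=0$. This gives (a), and it gives $\sigma_v=\theta\in(0,1)$ on $A\cap E$. Off $E$, the identity $\tau=\tau_0+(\theta-\theta_0)b$ yields

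$$\sigma_v=\theta_0+v_s+(\theta-\theta_0)(1+v_q),\qquad\text{so}\qquad|\sigma_v-\theta_0-v_s|\le2\varepsilon.$$

If $s\in N_1$, then $v_s=0$ and $\sigma_v\in[0,1]$. If $s\notin N_1$, then $\theta_0+v_s\in\{m,1-m\}$, so $\sigma_v\in[0,2m]\cup[1-2m,1]$. In particular,

$$\int_{A\cap R}\sigma_v(1-\sigma_v)\le(2m+\kappa)|R|\le\frac{\gamma}{128}|R|. \tag{3.1}$$

*Replacement.* Replace $w$ by $\max\{w,v\}$ in $R$. The new function lies in $X$, since its gradient is almost everywhere $\nabla w$ or $\nabla v$. It differs from $w$ by at most $\delta'r\le t$. We have $\sigma_w(1-\sigma_w)\ge3\gamma/8$ on $G$, and $z_0$ is a density point of $G$. So for small $r$,

$$\int_{A\cap R'}\sigma_w(1-\sigma_w)\ge\frac\gamma4|R'|=\frac\gamma{64}|R|.$$

With Eq. (3.1), this shows that the replacement lowers $D$ by at least $\gamma|R|/128$.

The parallelograms $R$ have bounded eccentricity. By Vitali's covering theorem, we can select finitely many disjoint ones with total area at least $|G|/2$. Making the replacement in each gives $u_t\in X$ with

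$$\|u_t-u\|_\infty\le t(1+\|u\|_\infty),\qquad D(u_t)\le D(u)+t-\gamma|G|/256.$$

Letting $t\to0$ contradicts the continuity of $D$ at $u$. ∎

### 3.2 Construction of the Grid

Where $\nabla f\ne0$, let $\tau=(\tau_1,\tau_2)$ be a vector orthogonal to $\nabla f$ with $|\tau_1|+|\tau_2|=1$. It is determined up to sign.

**Proposition 3.1** Let $\Omega\subset F$ be open, and let $f$ be locally Lipschitz and satisfy **(A)** in $\Omega$. Then there is a grid map $\Psi$ of distortion at most $5/2$ that is the identity outside $\Omega$ and preserves each component of $\Omega$. At almost every point of $\Omega$, its inverse satisfies one of the following.

- (i) Either $\nabla f=0$ or $\tau_1\tau_2=0$, and $D\Xi=I$.
- (ii) $\tau_1\tau_2\ne0$ and, with $s_i=\operatorname{sign}\tau_i$ and $c=s_1e_1-s_2e_2$,
$$D\Xi\,\tau\in\{s_1e_1,\,s_2e_2\},\qquad D\Xi\,c=Jc\quad\text{for some }J>0.$$

In particular, $\Psi$ conforms to $f$ in $\Omega$.

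*Proof.* Let $A_+$ and $A_-$ be the sets where $\nabla f\neq0$ and $\tau_1\tau_2$ is positive or negative, respectively. On $A_+$ write $\tau=(\theta,1-\theta)$. Condition **(A)** gives the hypothesis of Lemma 3.1 with $A=A_+$. With the resulting $u$, put

$$\Xi_1(z)=z+u(z)\,b.$$

This map carries each line parallel to $b$ onto itself, with derivative $J=1+b\cdot\nabla u\in[1-\delta,1+\delta]$. It is therefore a bi-Lipschitz homeomorphism of the plane, equal to the identity outside $\Omega$. The same is true of $z+\lambda u(z)b$ for $0\le\lambda\le1$, so the components of $\Omega$ are preserved.

Almost everywhere outside $A_+$ we have $D\Xi_1=I$. On $A_+$ we have $D\Xi_1\tau=(\sigma_u,1-\sigma_u)$ and $D\Xi_1b=Jb$, which is (ii). In the orthonormal basis parallel to $(1,1)$ and $b$,

$$D\Xi_1=\begin{bmatrix}1&0\\k&J\end{bmatrix},\qquad k=2(\sigma_u-\theta)-(2\theta-1)\,b\cdot\nabla u,\qquad|k|\le2+\delta.$$

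This matrix has norm at most $1+\sqrt2+\sqrt2\,\delta<2.43$. Its inverse has norm at most $2.43/(1-\delta)<5/2$.

Next consider the set $\Xi_1(A_-)$ with the field $\tau\circ\Xi_1^{-1}$. Thinness is preserved by $\Xi_1$, so after a reflection in the first coordinate, Lemma 3.1 applies again. We obtain a map $\Xi_2$ of the same kind, which slides along $(1,1)$. It satisfies (ii) for this field on $\Xi_1(A_-)$, and $D\Xi_2=I$ almost everywhere else.

Set $\Xi=\Xi_2\circ\Xi_1$. At almost every point, at most one factor in the chain rule differs from $I$. This gives (i) and (ii), as well as the bound $5/2$ on $D\Xi$ and its inverse. Finally, where $\nabla f\ne0$, the vector $D\Xi\,\tau$ is parallel to an axis and orthogonal to $\nabla\tilde f$. Hence $\Psi$ conforms. ∎

### 3.3 Convergence of the Total Variation

A map obtained by Baire's theorem may be very irregular, and its grid lines could in principle oscillate below the scale of a cell. The next lemma excludes this on the edges that matter. The reason is that all the possible deviations of such an edge point to one side, so they cannot cancel.

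**Lemma 3.2** Let $f$ and $\Psi$ be as in Proposition 3.1. For almost every $\zeta\in\Omega$ with $\partial_1\tilde f(\zeta)\ne0$,

$$\int_I|\partial_2\Psi-\partial_2\Psi(\zeta)|=o(h)\qquad\text{as }h\to0,$$

uniformly over all vertical segments $I\subset B(\zeta,3h)$ of length $h$. The same holds with the two coordinates interchanged.

*Proof.* Conditions (i) and (ii) are symmetric in the coordinates, so we need only prove the first statement. Wherever $\tau_2\ne0$, choose the sign of $\tau$ so that $\tau_2>0$. Put $W=(D\Xi)^{-1}e_2$, which is $\partial_2\Psi$ at the corresponding point.

In case (i) we then have $W=\tau=e_2$. In case (ii), either $D\Xi\,\tau=e_2$ and $W=\tau$, or $D\Xi\,\tau=s_1e_1$ and $W=\tau+J^{-1}(-s_1,1)$. In every case,

$$|W-\tau|=\sqrt2\,(W-\tau)\cdot e_2. \tag{3.2}$$

Take $\zeta$ such that $\Psi$ and $\tilde f$ are differentiable at $\zeta$, and such that fine continuity and (i) or (ii) hold at $z_0=\Psi(\zeta)$. Since $\partial_1\tilde f(\zeta)\neq0$, the vector $D\Xi\,\tau$ at $z_0$ is vertical. By (i) or (ii), $\tau_2(z_0)\ne0$ and $\partial_2\Psi(\zeta)=\tau(z_0)$. Call this vector $\tau_0$.

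Given $\varepsilon>0$, there is a set $E$, thin at $z_0$, outside of which $\nabla f\ne0$, $\tau_2>0$ and $|\tau-\tau_0|\le\varepsilon$. By Eq. (3.2), almost everywhere near $\zeta$,

$$|\partial_2\Psi-\tau_0|\le\sqrt2\,(\partial_2\Psi-\tau_0)\cdot e_2+3\varepsilon+C\chi_{\Xi(E)},$$

with an absolute constant $C$. Integrate this over $I$. The first term on the right contributes $o(h)$, by differentiability of $\Psi$ at $\zeta$. The last contributes $o(h)$ because $\Xi(E)$ is thin at $\zeta$. Hence

$$\int_I|\partial_2\Psi-\tau_0|\le(3\varepsilon+o(1))\,h,$$

uniformly over the segments $I$ lying on almost every vertical line. The left side is the length of the curve $y\mapsto\Psi(x,y)-y\tau_0$, which is lower semicontinuous in $x$. The bound therefore holds for every $I$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

We can now establish the existence result.

**Theorem 3.1** Let $f$ be Lipschitz on $\bar F$ and satisfy **(A)**. This holds in particular if $f\in C^1(\bar F)$, or if $f$ is Lipschitz and $\nabla f\in BV(F;\mathbb R^2)$. Then $f$ has a right grid map of distortion at most $5/2$ that is the identity on $\partial F$.

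*Proof.* Take $\Psi$ from Proposition 3.1 with $\Omega=F$, and consider Eq. (2.2). At almost every point where $\partial_1\tilde f=0$, the first factor tends to zero and the second is bounded. At almost every other point, the second factor tends to $|\partial_2\Psi|$ by Lemma 3.2. Thus $\alpha_N\to|\partial_1\tilde f|\,|\partial_2\Psi|$ almost everywhere, and the corresponding statement holds for $\beta_N$.

By dominated convergence, $TV(f_N)$ tends to the integral in Eq. (2.1). This equals $TV(f)$, because $\Psi$ conforms. ∎

**Corollary 3.1** For every Lipschitz $f$ and every $\varepsilon>0$, there is a grid map of distortion at most $5/2$ for which $\limsup TV(f_N)\le TV(f)+\varepsilon$.

*Proof.* Choose $g\in C^1(\bar F)$ with $TV(f-g)$ small, and use the right grid of $g$. Sampling is linear, so Proposition 2.1 gives $\limsup TV(f_N)\le TV(g)+C\,TV(f-g)$. ∎

### 3.4 Images with Shocks

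The flow fields that motivate [9] contain shocks, so we next admit jumps. Cut $F$ into rectangular blocks by finitely many vertical and horizontal lines, and let $\Psi_0$ be a C¹ diffeomorphism of $\bar F$. The images of the blocks form a *C¹ block decomposition*. For example, any finite family of disjoint C¹ graphs running across the interior of $F$ arises in this way. At a sample point lying on a jump, we use the value from the block to the right or above.

**Theorem 3.2** Suppose that $g=f\circ\Psi_0$ is Lipschitz and satisfies **(A)** on each open block. Then $f$ has a right grid map whose distortion is at most $5/2$ times that of $\Psi_0$.

*Proof.* For each cutting line $x=a$, take that line together with the lines $x=\lfloor Na\rfloor/N$ and $x=\lceil Na\rceil/N$ for all $N$. Do the same for the horizontal cutting lines. The union $Z$ of all these lines is closed and has measure zero.

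Apply Proposition 3.1 to $g$ on $\Omega=F\setminus Z$. This gives a map $\Psi_1$ that fixes $Z$ pointwise and preserves the blocks. Put $\Psi=\Psi_0\circ\Psi_1$.

Across an edge whose two neighboring centers lie in the same block, the jump of $f_N$ is $O(h)$. The proof of Theorem 3.1 applies to these edges, since the conclusion of Lemma 3.2 survives composition with the C¹ map $\Psi_0$. Their total contribution tends to $\int_F|\nabla f|$, where $\nabla f$ is the gradient inside the blocks.

For large $N$, the remaining edges form one column or row for each cutting line. The column belonging to $x=a$ lies within $h/2$ of that line, and hence lies in $Z$. There $\Psi=\Psi_0$. The one-sided limits of $g\circ\Psi_1$ on the cutting line are those of $g$. By dominated convergence, the contribution of this column tends to

$$\int_0^1|g(a+,y)-g(a-,y)|\,|\partial_2\Psi_0(a,y)|\,dy.$$

This is the variation of $f$ on the corresponding curve. The rows are treated in the same way, and the sum of all the limits is $TV(f)$. ∎

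## 4 An Image Without a Right Grid

We now show that the regularity of the gradient cannot be lowered. Let $\omega:(0,1]\to[1,\infty)$ be nonincreasing, with $t\,\omega(t)$ nondecreasing and $\omega(t)\to\infty$ as $t\to0$. For instance, the choice $\omega(t)=\log(e/t)$ in the next theorem gives $\nabla f\in W^{s,1}$ for every $s<1$.

**Theorem 4.1** There is a Lipschitz function $f$ on $\mathbb R^2$, vanishing outside $F$, such that $|\nabla f|\le1$,

$$\|\nabla f(\cdot+k)-\nabla f\|_{L^1(\mathbb R^2)}\le|k|\,\omega(|k|)\qquad\text{for }0<|k|\le1, \tag{4.1}$$

and $\liminf TV(f_N)>TV(f)$ for every grid map.

*Proof.* We build an image that contains, near almost every point and in a dense set of directions, thin strips in which a definite proportion of the level curves run along the strip.

*The inductive step.* Let $\{d_n\}$ be a dense sequence of unit vectors, and put $f^0=0$. Suppose that $f^{n-1}$ is continuous and piecewise affine, with finitely many pieces and $|\nabla f^{n-1}|<1$. Choose a finite family $\mathcal S_n$ of disjoint closed squares in $F$ with the following properties:

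- their sides are parallel to $d_n$ and $d_n^\perp$, and have length at most $1/n$;
- $f^{n-1}$ is affine on each of them;
- they cover $F$ except for a set of area at most $2^{-n}$.

In one such square, use centered coordinates $(s,t)$ along $d_n$ and $d_n^\perp$, with $|s|,|t|\le r$. Let $p=(p_1,p_2)$ be the gradient of $f^{n-1}$ in these coordinates, and set

$$\rho=\frac{1-|p|}2,\qquad c=\frac{1-|p_1|}2,\qquad q=\frac{p_1}{1-c}.$$

Then $|q|<1$, so we can choose $\lambda>0$ with $q^2+\lambda^2<1$. Let $W<r/2$ be a width, common to all the squares of $\mathcal S_n$, to be chosen below. Put $\ell=\rho W/8$.

Let $V$ be a continuous $\ell$-periodic function with $V(0)=0$, having slope $-p_1$ on an interval of length $c\ell$ and slope $q-p_1$ on the rest of the period. These slopes have mean zero, and $|V|\le\ell$. Define

$$\phi=V(s)+(\lambda-p_2)\,t,\qquad B=\rho\max\big\{0,\ \min\{W-|t|,\ r-|s|\}\big\},$$

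and, on the square,

$$f^n=f^{n-1}+\max\{-B,\ \min\{\phi,B\}\}.$$

Outside the squares, put $f^n=f^{n-1}$. In the square, the gradient of $f^n$ is almost everywhere one of $(0,\lambda)$, $(q,\lambda)$ and $p\pm\nabla B$. Hence $|\nabla f^n|<1$, and the induction can continue.

On the *core* $C=\{|s|<r/2,\ |t|<\ell\}$ we have $|\phi|\le3\ell<B$. Therefore $\nabla f^n=\lambda d_n^\perp$ on a subset of $C$ of area at least $c|C|/2$.

*Choice of the widths.* Let $U_n$ be the union of the strips $\{|t|\le W\}$ in the squares of $\mathcal S_n$. The increment $f^n-f^{n-1}$ is supported in $U_n$, and its gradient is bounded by $2$.

Each strip is divided into $O(r/\ell)$ rectangles on which $V$ is affine. In each rectangle, the increment has a bounded number of affine pieces, of diameter $O(W)$. The total length of its creases in the strip is thus $O(rW/\ell)=O(r/\rho)$, independently of $W$. Also, $|U_n|=O(W)$. Consequently there is an $M_n$, independent of $W$, such that $V_n=\nabla f^n-\nabla f^{n-1}$ satisfies

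$$\|V_n(\cdot+k)-V_n\|_{L^1}\le M_n\min\{|k|,W\}.$$

Choose $W\le2^{-n}$ so small that $\omega(W)\ge2^nM_n$ and $|U_n|\le2^{-n}$. Require also that $|U_n|\le2^{-n}c|C|/4$ for every core $C$, with its constant $c$, from the earlier steps.

Then $f^n$ converges uniformly to a function $f$ with $|\nabla f|\le1$, and the gradients converge in $L^1$. The monotonicity assumptions give $\omega(W)\min\{|k|,W\}\le|k|\,\omega(|k|)$, so summing over $n$ proves Eq. (4.1).

Since $f=f^n$ outside $\bigcup_{m>n}U_m$, we also have two properties.

- **(P1)** Each core $C$ from step $n$ contains a set of area at least $c|C|/4$ on which $\nabla f$ is a nonzero multiple of $d_n^\perp$.
- **(P2)** For almost every $z$ and all large $n$, the point $z$ lies in a square of $\mathcal S_n$, and $\nabla f^{n-1}=\nabla f(z)$ on that square.

The second follows from the Borel–Cantelli lemma.

*No grid map conforms.* Suppose that $\Xi=(\xi,\eta)$ is the inverse of a conforming grid map. Then $|\det D\Xi|\ge j$ almost everywhere, for some $j>0$. Put

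$$u_\pm=\xi\pm\eta,\qquad K=\max_\pm\|\nabla u_\pm\|_{L^\infty},\qquad\gamma=\frac{j^2}{2K^3}.$$

Note that $|\nabla\xi|,|\nabla\eta|\le K$. We need two pointwise consequences of conformity, each valid almost everywhere.

First, let $d$ be a unit vector orthogonal to $\nabla f\neq0$. Then $\partial_d\xi=0$ or $\partial_d\eta=0$, so $|\partial_du_+|$ and $|\partial_du_-|$ have a common value $a$. It follows that

$$2j\le|\det(\nabla u_+,\nabla u_-)|\le2K\sqrt{K^2-a^2},$$

and hence

$$|\partial_du_\pm|\le K-\gamma. \tag{4.2}$$

Second, we have $|\det(\nabla u_\pm,\nabla\xi)|=|\det(\nabla u_\pm,\nabla\eta)|\ge j$. So the sine of the angle between $\nabla u_\pm$ and either $\nabla\xi$ or $\nabla\eta$ is at least $j/K^2$. Since $\nabla f$ is a multiple of one of the latter and $|\nabla f|\le1$,

$$\Big|\nabla f\cdot\frac{\nabla u_\pm}{|\nabla u_\pm|}\Big|\le\sqrt{1-j^2/K^4}\le1-\frac\gamma K. \tag{4.3}$$

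By the definition of $K$, we can choose $u\in\{u_+,u_-\}$ and a point of differentiability $z_0$ of $u$ at which **(P2)** and Eq. (4.3) hold and

$$|\nabla u(z_0)|>K-\frac{\gamma^2}{16K}. \tag{4.4}$$

Pass to a subsequence along which $d_n\to\nabla u(z_0)/|\nabla u(z_0)|$. Let $C_n$ be the core of the square of $\mathcal S_n$ containing $z_0$. By **(P2)** and Eq. (4.3), its constant satisfies $c\ge\gamma/(4K)$ for large $n$.

We compute the mean of $\partial_{d_n}u$ over $C_n$ in two ways. The core is a union of segments of length $r$ in the direction $d_n$, all within distance $3r$ of $z_0$. Integrating along these segments and using differentiability at $z_0$, we find that the mean tends to $|\nabla u(z_0)|$.

On the other hand, $\partial_{d_n}u\le K$ almost everywhere. By **(P1)** and Eq. (4.2), $\partial_{d_n}u\le K-\gamma$ on a fraction at least $c/4$ of $C_n$. The mean is therefore at most $K-\gamma^2/(16K)$, which contradicts Eq. (4.4).

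Thus no grid map conforms to $f$, and Proposition 2.1 completes the proof. ∎

## 5 Concluding Remarks

Among Lipschitz images, a gradient of bounded variation guarantees a right grid with a universal distortion, and no weaker L¹ modulus of continuity guarantees one at all. The obstruction in Theorem 4.1 comes from thin strips in all directions, on which the direction of the level curves changes.

The construction also gives an interpretation of the modified total variation $TV_1(f)=\int_F|\nabla f|_{\ell_1}$ used in [9]. The map of Theorem 3.1 satisfies $|D\Xi\,\nabla^\perp f|_{\ell_2}=|\nabla f|_{\ell_1}$ almost everywhere. A change of variables then gives $TV(f\circ\Psi)=TV_1(f)$. So $TV_1(f)$ is the ordinary total variation of the image, viewed in the coordinates of this right grid.

The grid necessarily depends on the image, and two images need not share one. The gradients of $x$ and $x+y^2$ are never parallel in $F$, but the angle between them tends to zero as $y\to0$. A grid conforming to both would have $\nabla\xi$ and $\nabla\eta$ along these two directions, which bounded distortion forbids.

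We have not determined the best constant in Theorem 3.1. Decreasing $\delta$ gives any distortion above $1+\sqrt2$. For maps fixing $\partial F$, the image $x-y$ forces distortion at least $\sqrt2$, since almost every level segment must become a staircase with the same endpoints. We have also left open the case of higher dimensions, and that of general sets of finite perimeter.

## References

[1] Bělík, P., and M. Luskin. "Approximation by Piecewise Constant Functions in a BV Metric," *Math. Models Methods Appl. Sci.,* **13** (2003), pp. 373-393.

[2] Bonicatto, P., and E. Marconi. "Regularity Estimates for the Flow of BV Autonomous Divergence Free Vector Fields in $\mathbb R^2$," arXiv:1910.03277.

[3] Burago, D., and B. Kleiner. "Separated Nets in Euclidean Space and Jacobians of biLipschitz Maps," *Geom. Funct. Anal.,* **8** (1998), pp. 273-282.

[4] Casas, E., K. Kunisch, and C. Pola. "Regularization by Functions of Bounded Variation and Applications to Image Enhancement," *Appl. Math. Optim.,* **40** (1999), pp. 229-257.

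[5] Cellina, A. "On the Differential Inclusion $x'\in[-1,+1]$," *Atti Accad. Naz. Lincei Rend.,* **69** (1980), pp. 1-6.

[6] Cristinelli, G., J. A. Iglesias, and D. Walter. "Conditional Gradients for Total Variation Regularization with PDE Constraints: A Graph Cuts Approach," arXiv:2310.19777.

[7] Dacorogna, B., and P. Marcellini. *Implicit Partial Differential Equations,* Birkhäuser, Boston, 1999.

[8] Evans, L. C., and R. Gariepy. *Measure Theory and Fine Properties of Functions,* CRC Press, Boca Raton, 1992.

[9] Fitzpatrick, B. G., and S. L. Keeling. "On Approximation in Total Variation Penalization for Image Reconstruction and Inverse Problems," *Numer. Funct. Anal. Optim.,* **18** (1997), pp. 941-958.

[10] Gustin, W. "Boxing Inequalities," *J. Math. Mech.,* **9** (1960), pp. 229-239.

[11] Hu, A. J., A. Green, and R. J. Tibshirani. "The Voronoigram: Minimax Estimation of Bounded Variation Functions From Scattered Data," arXiv:2212.14514.

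[12] Kirchheim, B. *Rigidity and Geometry of Microstructures,* Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

[13] Lahti, P. "A Notion of Fine Continuity for BV Functions on Metric Spaces," *Potential Anal.,* **46** (2017), pp. 279-294.

[14] McMullen, C. T. "Lipschitz Maps and Nets in Euclidean Space," *Geom. Funct. Anal.,* **8** (1998), pp. 304-314.
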